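\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\alph*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\GG}{\mathbb G}
\newcommand{\PN}{\mathbb P_N}
\newcommand{\PP}{\mathcal P^\pi}
\newcommand{\Q}{\mathcal Q}
\newcommand{\V}{\mathcal V}
\newcommand{\RV}{\mathcal R_{\V}}
\newcommand{\RQ}{\mathcal R_Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact Minimax Exponents for Well-posed Offline Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Offline policy evaluation is called well-posed when the squared smallest singular value $\Upsilon$ of the Bellman operator $I-\gamma\PP$, measured under the data distribution, is bounded away from zero. When this condition is combined with Bellman completeness, $\Upsilon$ affects only constants. We determine the minimax rates when the only modeling assumption is that the Q-function lies in a given class. A bound $\Upsilon\ge\upsilon$ then sets the \emph{exponent} of the rate, through an explicit number $p_\star(\gamma,\upsilon)\ge2$. For $n$ trajectories of length $T$, and in the worst case over classes with entropy exponent $\alpha$, the error is $(nT)^{-1/\max(p_\star,\alpha)+o(1)}$ for the policy value and $(nT)^{-1/\max(p_\star,2+\alpha)+o(1)}$ for the Q-function. For fixed $T$ and $\alpha<2$, the value is $\sqrt n$-estimable if and only if $\upsilon>3-2\sqrt2$. The rate for the value is attained by sequential state-action balancing weights that need neither a projection step nor a model for the probability ratio. The lower bound $(nT)^{-1/p_\star}$ already holds for two candidate Q-functions and stationary, uniformly ergodic trajectories.
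\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) is the task of estimating how well a target policy would perform, using trajectories recorded under another policy. It is a basic step in offline reinforcement learning. It is also unavoidable in fields such as mobile health, where an untested intervention cannot simply be tried on patients. The data there may consist of many short trajectories or a few long ones, so guarantees are needed in terms of both the number $n$ of trajectories and their length $T$ \citep{luckett,shi}.

Model-free guarantees for discounted OPE commonly rest on three conditions. The first is \emph{realizability}: the Q-function lies in a known class. The second is \emph{well-posedness}: the squared smallest singular value $\Upsilon$ of the operator $I-\gamma\PP$ is bounded below. The third is \emph{completeness}: the transition operator $\PP$ maps every candidate function into another known class of limited complexity.

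Wang, Qi and Wong \citep{wqw} characterized the second condition. They showed that $\Upsilon=(1-\gamma)^2/\chi$, where $\chi\ge1$ compares the discounted visitation of the target policy with the data, and they proposed $\chi$ as a measure of the difficulty of OPE. Their $\sqrt{nT}$ rate also uses the third condition. Balancing weights fitted directly to the data depend on the next state, which they call the ``expanded dimension'' issue, and they remove this dependence by regressing onto a model for $\PP f$. Completeness is a strong requirement, because it concerns all candidate functions and not only the true one. This leaves a natural question: how difficult is OPE for a given $\chi$ when no such model is available?

We answer this question exactly at the level of exponents. For $p\ge2$, put $\varphi_p(c)=\{(1-c)/c\}^{1/(p-1)}$ and
\begin{gather}
K_p(\upsilon)=\max_{0\le\theta\le1,\ \upsilon\le c\le1}\ \theta(c-\upsilon)\{(1-\theta)\varphi_p(\upsilon)+\theta\varphi_p(c)\}^{p-1},\label{eq:K}\\
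p_\star=\min\{p\ge2:\ \gamma^{p-2}K_p(\upsilon)\le1\}.\label{eq:pstar}
\end{gather}
Under realizability, $\Upsilon\ge\upsilon$ and the entropy condition of \citep{wqw}, the minimax error for the policy value is $(nT)^{-1/p_\star+o(1)}$. Well-posedness therefore always gives a polynomial rate. It gives the parametric rate only when $\upsilon>3-2\sqrt2$, which forces $\gamma<2-\sqrt2$. For $\gamma=0.9$ we have $p_\star>18$, however close to one the bound on $\chi$ is. We also determine the exponent for larger classes and for estimating the Q-function itself.

The proofs have three parts. First, we show that well-posedness in $L^2$ makes $I-\gamma\PP$ accretive in $L^p$ for every $p\ge p_\star$. Second, we turn this inequality into estimators. The main one chooses balancing weights one at a time, so that no weight sees its own next state. Third, we use the maximizer in \eqref{eq:K} to construct Markov decision processes (MDPs) whose trajectories cannot be told apart.

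Section \ref{sec:setup} gives the framework and reviews earlier results. Section \ref{sec:method} describes the estimators, and Section \ref{sec:theory} states the theory. All proofs are in the Supplementary Material that follows.

\section{Well-posed Policy Evaluation in Discounted Markov Decision Processes}\label{sec:setup}

\subsection{Setting and Notations}

Let $\mathcal S$ be a measurable state space and $\mathcal A$ a finite action space, and write $X_t=(S_t,A_t)$. We observe $n$ independent copies of $\{(X_t,R_t,S_{t+1})\}_{0\le t<T}$.

\begin{assumption}\label{as:data}
Given the history up to $X_t$, the law of $(R_t,S_{t+1})$ is a fixed kernel evaluated at $X_t$, and $|R_t|\le1$. Actions follow an unknown stationary policy $b$. There is a distribution $\GG^*$ such that the $k$-step kernel $\GG^b_k$ of $\{X_t\}$ satisfies
$\EE\|\GG_k^b(\cdot\mid X_t)-\GG^*\|_{\rm TV}\le C_1\kappa^k$ for all $t,k\ge0$.
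\end{assumption}

The chain need not start from $\GG^*$. Fix a target policy $\pi$ and a known reference distribution $\GG$ on $\mathcal S$. Let $\GG^\pi$ be the law of $(S,A)$ when $S\sim\GG$ and $A\sim\pi(\cdot\mid S)$. Define
\[
(\PP f)(x)=\EE\Big\{\sum_{a}\pi(a\mid S_{t+1})f(S_{t+1},a)\,\Big|\,X_t=x\Big\}.
\]
The Q-function $Q^\pi$ is the bounded solution of $(I-\gamma\PP)Q^\pi=\EE(R_t\mid X_t=\cdot)$. The policy value is $\V(\pi)=(1-\gamma)\GG^\pi Q^\pi$, where a measure followed by a function denotes the integral.

Let $\mu$ be the average of the laws of $X_0,\dots,X_{T-1}$. The norms $\|\cdot\|_p$ and the inner product $\ip\cdot\cdot$ refer to $\mu$, while $\|\cdot\|_\infty$ is the supremum norm. As in \citep{wqw}, set
\[
\Upsilon=\inf\{\|(I-\gamma\PP)f\|_2^2:\ f\text{ bounded},\ \|f\|_2=1\},\qquad \chi=(1-\gamma)^2/\Upsilon .
\]
Taking $f=1$ shows that $\Upsilon\le(1-\gamma)^2$.

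\begin{assumption}\label{as:real}
$Q^\pi$ belongs to a known class $\Q$ with $\|f\|_\infty\le1$ for all $f\in\Q$. The covering numbers, with centers in $\Q$, satisfy $\log\mathcal N(u,\Q,\|\cdot\|_\infty)\le C_2u^{-\alpha}$ for $0<u\le1$.
\end{assumption}

\begin{assumption}\label{as:wp}
$\Upsilon\ge\upsilon$ and $\|d\GG^\pi/d\mu\|_2\le C_3$.
\end{assumption}

The unit bounds on $R_t$ and $\Q$ can be arranged by rescaling the rewards. The entropy condition in \citep{wqw} corresponds to $\alpha<2$. Assumption \ref{as:wp} implies that the true probability ratio, which is $(1-\gamma)\{(I-\gamma\PP)^{-1}\}^*(d\GG^\pi/d\mu)$, has $L^2$ norm at most $C_3\sqrt\chi$. Slow rates under these assumptions are therefore not caused by an infinite efficiency bound.

Throughout, we fix $\gamma\in(0,1)$, $\upsilon\in(0,(1-\gamma)^2)$, $\alpha>0$, $\kappa\in[1/2,1)$, $C_1\ge2$, $C_2\ge1$ and $C_3>1$. The letter $C$ and the symbols $\lesssim,\gtrsim$ stand for constants that depend only on these numbers and on fixed tuning parameters.

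The statistician knows $(\mathcal S,\mathcal A,\pi,\GG,\Q)$. Let $\RV(n,T)$ be the infimum of all $\epsilon$ such that, for every choice of these objects, some possibly randomized estimator satisfies $\Pr\{|\hat\V-\V(\pi)|>\epsilon\}\le1/4$ whenever Assumptions \ref{as:data}--\ref{as:wp} hold. Define $\RQ(n,T)$ in the same way with the loss $\|\hat Q-Q^\pi\|_2$.

\subsection{Existing Results}

Earlier work falls into three groups. The first obtains fast rates from additional structure. Examples are a model for the probability ratio \citep{uhj,vdlk}, exact or approximate completeness \citep{wqw,uehara,zanette}, and conditions on a linear or sieve basis \citep{shi,amortila}. In particular, Chen and Qi \citep{cq} derive well-posedness from bounded densities. They then obtain the regression rate for H\"older Q-functions under conditions on the sieve.

The second group assumes only realizability. Xie and Jiang \citep{xj} obtain a polynomial rate when transition densities relative to the data distribution are uniformly bounded. Assumption \ref{as:wp} allows such densities to be unbounded or not to exist. For finite horizons, Li and Jiang \citep{lj} balance one stage at a time and give a computable error bound. They note that their weights can grow exponentially with the horizon.

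The third group proves hardness under concentrability. Foster et al.\ \citep{foster} treat independent transitions. Jia et al.\ \citep{jia} treat finite-horizon trajectories and relate the sample complexity to an aggregated MDP. These results show that the required sample size can be exponential in the horizon. They do not identify a rate of convergence for fixed $\gamma$ and $\chi$, and we are not aware of earlier work that does.

\section{Sequential State-action Balancing Estimator}\label{sec:method}

It is convenient to work with independent transitions. Put
\[
N_{n,T}=\max\{n,\ nT/\log(enT)\}.
\]

\begin{lemma}\label{lem:extract}
Under Assumption \ref{as:data}, a randomization independent of the data selects $N\gtrsim N_{n,T}$ observed transitions with the following property. Their joint law is within total variation $1/8$ of the law of $N$ independent transitions $(X_j,R_j,S_j')$ with $X_j\sim\mu$.
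\end{lemma}

The estimators are described for such an independent sample, with $N\ge2$ and empirical mean $\PN$. Write $\Delta_jf=f(X_j)-\gamma\sum_a\pi(a\mid S_j')f(S_j',a)$. For $k\ge1$, let $\Q_k\subset\Q$ be a minimal $2^{-k}$-net, and set $\Q_0=\{0\}$.

\subsection{Avoiding the Expanded Dimension}

Consider $\hat\V=(1-\gamma)N^{-1}\sum_jw_jR_j$. Define $e_j=R_j-\Delta_jQ^\pi$ and the linear functionals $\ell_j(f)=\GG^\pi f-w_j\Delta_jf$. Then
\begin{equation}\label{eq:decomp}
\frac{\hat\V-\V(\pi)}{1-\gamma}=\frac1N\sum_{j=1}^Nw_je_j-\frac1N\sum_{j=1}^N\ell_j(Q^\pi).
\end{equation}
The last term is bounded by the imbalance $\mathcal I=\sup_{f\in\Q}|N^{-1}\sum_j\ell_j(f)|$. If all weights are fitted together to make $\mathcal I$ small, then $w_j$ depends on $S'_j$ and the first sum is not centered. This is the expanded-dimension issue of \citep{wqw}. We instead let $w_j$ depend only on $X_j$ and the first $j-1$ transitions. The first sum is then a martingale, and later weights must cancel the imbalance left by earlier ones.

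\subsection{Sequential Balancing Weights}\label{sec:weights}

For exponents $q\ge p\ge2$, put $\epsilon=N^{-1/p}$ and $\lambda=N\epsilon=\epsilon^{1-p}$. Let $\Phi$ be the odd function on $[-1,1]$ given for $x\ge0$ by
\begin{equation}\label{eq:Phi}
\Phi(x)=\lambda\Big\{x^{q-1}+(1-2^{2-p})\sum_{k\ge0}2^{-k(p-2)}(x-2^k\epsilon)_+^{p-1}\Big\}.
\end{equation}
On $[0,1]$ we have $0\le\Phi(x)\le2\lambda x^{p-1}$ and $0\le\Phi'(x)\le2q\lambda x^{p-2}$. The shifted terms will allow $p=p_\star$ without a logarithmic loss.

Given $p>\alpha$, take $r=2$ if $p=2$, and otherwise take any $r\in[2,p)$ with $r>\alpha$. Set $r'=r/(r-1)$ and $q=(p-1)r'$. Thus $q=2$ if $p=2$, and $q>p$ otherwise. For $1\le k\le\lceil\log_2N\rceil$, define
\[
\mathcal B_k=\{\pm(f-f'):\ f\in\Q_k,\ f'\in\Q_{k-1},\ \|f-f'\|_\infty\le3\cdot2^{-k}\}.
\]
Then $\log|\mathcal B_k|\le H_k:=3C_22^{k\alpha}$. Put $\eta_k=2^kH_k^{1/r'}/(L\lambda)$ for a large constant $L$. For $j=1,\dots,N$ in turn, compute
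\begin{equation}\label{eq:weights}
d_{j,k}=\frac{\sum_{d\in\mathcal B_k}d\,\exp\{\eta_k\sum_{i<j}\ell_i(d)\}}{\sum_{d\in\mathcal B_k}\exp\{\eta_k\sum_{i<j}\ell_i(d)\}},\qquad
f_j=\frac13\sum_kd_{j,k},\qquad w_j=\Phi\{f_j(X_j)\}.
\end{equation}
Here $\|f_j\|_\infty\le1$, and $f_j$ points toward the functions that are currently least balanced. The weights do not use the rewards.

Sequentially chosen weights were used to debias adaptive linear regression in \citep{deshpande}, and the stagewise weights of \citep{lj} serve the same centering purpose. Rule \eqref{eq:weights} is an approachability strategy \citep{blackwell}, implemented by chained exponential weights \citep{cbl}. What is specific to our problem is the response function $\Phi$ and the proof that well-posedness makes it succeed.

\subsection{Estimating the Q-function}

Put $u_k=2^{-k}$. Let $\mathcal W_k$ consist of the functions
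\[
w=\operatorname{sign}(f-f')\,\mathbf 1\{|f-f'|>iu_k\},\qquad f,f'\in\Q_k,\quad i=1,\dots,2^{k+1}.
\]
Let $\hat Q$ be the first element of the countable set $\bigcup_{k\ge1}\Q_k$ that minimizes, to within $1/N$,
\begin{equation}\label{eq:Qhat}
D(f)=\sup_{k\ge1}\max_{w\in\mathcal W_k}u_k^{1+\alpha}\Big[\big|\PN\{w(X)(\Delta f-R)\}\big|-u_k\PN|w|\Big]_+.
\end{equation}
This estimator does not use $\upsilon$. Testing on level sets of pairs of candidates goes back to Yatracos \citep{yatracos}. Related tests of Bellman residuals appear in \citep{xj,zw}.

\section{Theoretical Results}\label{sec:theory}

\subsection{From Well-posedness to an Inequality in $L^p$}\label{sec:ineq}

When $\mu$ is invariant under $\PP$, one has $\gamma\ip g{\PP g}\le\gamma\|g\|_2^2$. This is the basis of on-policy temporal-difference learning \citep{tvr}. Off policy, $\ip g{(I-\gamma\PP)g}$ can be negative even though the operator has a bounded inverse. The next theorem gives a replacement.

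\begin{theorem}\label{thm:ineq}
Suppose $\Upsilon\ge\upsilon$. For every $p\ge2$ and every bounded $g\ge0$,
\[
\gamma\ip{g^{p-1}}{\PP g}\le\Lambda_p\|g\|_p^p,\qquad\text{where }\Lambda_p=\{\gamma^{p-2}K_p(\upsilon)\}^{1/p}.
\]
Moreover, $\Lambda_2=(1-\upsilon)/(2\sqrt\upsilon)$, $\Lambda_{p_\star}\le1$, and $\Lambda_p<1$ for all $p>p_\star$.
\end{theorem}

In particular, $\Lambda_2<1$ exactly when $\upsilon>3-2\sqrt2$. Interpolating between $L^2$ and $L^\infty$ would give the same inequality with $1/\upsilon$ in place of $K_p(\upsilon)$, and hence a larger exponent. To reach the optimal one, we first represent well-posedness by a weight function on the state-action space. That step is a general-state-space form of the diagonal bounded real lemma for positive systems \citep{tl}.

The estimators use Theorem \ref{thm:ineq} through the following consequence.

\begin{lemma}\label{lem:drift}
Suppose $\Upsilon\ge\upsilon$. Assume either that $p=q=2$ and $\Lambda_2<1$, or that $q>p\ge p_\star$ and $p>2$. There is a constant $c_*>0$ such that, whenever $\|f\|_\infty\le1$,
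\[
\ip{\Phi(f)}{(I-\gamma\PP)f}\ge c_*\big(\epsilon^{-1}\|f\|_2^2+\lambda\|f\|_q^q\big)-\epsilon .
\]
\end{lemma}

\subsection{Convergence Rates of the Estimators}\label{sec:upper}

In the next two theorems, the sample consists of $N$ independent transitions with $X_j\sim\mu$ and $|R_j|\le1$.

\begin{theorem}\label{thm:value}
Suppose Assumptions \ref{as:real} and \ref{as:wp} hold. Let $p\ge p_\star$ and $p>\alpha$. If $p=2$, assume also that $\upsilon>3-2\sqrt2$. For a sufficiently large constant $L$, the weights \eqref{eq:weights} satisfy
\[
\EE\,\mathcal I\lesssim N^{-1/p},\qquad \EE\,\frac1N\sum_jw_j^2\lesssim N^{1-2/p},\qquad \EE|\hat\V-\V(\pi)|\lesssim N^{-1/p}.
\]
\end{theorem}

\begin{theorem}\label{thm:Q}
Suppose Assumption \ref{as:real} holds and $\Upsilon\ge\upsilon$.
\begin{enumerate}
\item If $p_\star<2+\alpha$, then $\EE\|\hat Q-Q^\pi\|_2\lesssim N^{-1/(2+\alpha)}$.
\item For every $p\ge p_\star$ with $p>2+\alpha$, we have $\EE\|\hat Q-Q^\pi\|_2\lesssim N^{-1/p}$.
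\end{enumerate}
\end{theorem}

When $p>2$, Theorem \ref{thm:value} lets the second moment of the weights diverge, although the true ratio has a bounded second moment. The weights are not meant to estimate that ratio.

\subsection{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
The following hold for all $n,T\ge1$.
\begin{enumerate}
\item $\RV(n,T)\gtrsim(nT)^{-1/p_\star}$. If $\upsilon=3-2\sqrt2$, then $\RV(n,T)\gtrsim\{\log(enT)/(nT)\}^{1/2}$. These bounds hold even if $|\Q|=2$, $|\mathcal A|\le2$, and the trajectories are stationary and uniformly ergodic.
\item $\RV(n,T)\gtrsim(nT)^{-(1+1/M)/\alpha}$ for every fixed integer $M\ge1$.
\item $\RQ(n,T)\gtrsim(nT)^{-1/\max(p_\star,2+\alpha)}$.
\end{enumerate}
\end{theorem}

Part (a) is the main claim; the other parts need only standard additional arguments. In its construction each state has one of two hidden types, corresponding to the two points $\upsilon$ and $c$ in \eqref{eq:K}. On average over the types, the discounted value propagates without loss toward ever rarer states. Only the rarest states have informative rewards.

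Hiding a partition in a large state space is an idea used in \citep{rr,foster,jia}. Our construction has to meet two further demands. It must satisfy $\Upsilon\ge\upsilon$ at exactly the exponent $p_\star$. It must also keep the types hidden along entire trajectories, which we arrange by letting the behavior policy depend on the type.

\subsection{Minimax Rates and the Difficulty of OPE}\label{sec:minimax}

\begin{theorem}\label{thm:main}
As $nT\to\infty$ in any manner,
\[
\RV(n,T)=(nT)^{-1/\max(p_\star,\alpha)+o(1)},\qquad
\RQ(n,T)=(nT)^{-1/\max(p_\star,2+\alpha)+o(1)}.
\]
If $\alpha<p_\star$ and $\upsilon\ne3-2\sqrt2$, then
\[
(nT)^{-1/p_\star}\lesssim\RV(n,T)\lesssim N_{n,T}^{-1/p_\star}.
\]
If $p_\star\ne2+\alpha$, the same two bounds hold for $\RQ(n,T)$ with $\max(p_\star,2+\alpha)$ in place of $p_\star$.
\end{theorem}

The two-sided bounds match up to constants when $T$ is bounded, and up to a logarithmic factor otherwise.

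\begin{corollary}\label{cor}
Write $\upsilon=(1-\gamma)^2/\bar\chi$, so that $\Upsilon\ge\upsilon$ means $\chi\le\bar\chi$.
\begin{enumerate}
\item For $\alpha<2$ and fixed $T$, $\RV(n,T)=O(n^{-1/2})$ if and only if $\sqrt{\bar\chi}<(1+\sqrt2)(1-\gamma)$.
\item $\RQ$ has the regression exponent $1/(2+\alpha)$ if and only if $\gamma^\alpha K_{2+\alpha}(\upsilon)\le1$.
\item As $\gamma\to1$, $p_\star\sim(1-\gamma)^{-1}\log\{\bar\chi/(1-\gamma)^2\}$ uniformly in $\bar\chi>1$.
\end{enumerate}
\end{corollary}

These results give a precise sense in which $\chi$ measures the difficulty of OPE, as proposed in \citep{wqw}. They also show that some condition beyond realizability and well-posedness is needed for the parametric rate whenever $\gamma\ge2-\sqrt2$.

The loss is large even near the on-policy case. Take $\gamma=0.9$, the value used in the experiments of \citep{wqw}, so that $\upsilon<0.01$. Substituting $\theta=0.17$ and $c=7/8$ in \eqref{eq:K} gives $\gamma^{16}K_{18}(\upsilon)>1.04$. Hence $p_\star>18$ for every $\bar\chi>1$. If $\mu$ is exactly invariant under $\PP$, on the other hand, $\Lambda_2$ can be replaced by $\gamma$. The proof of Theorem \ref{thm:value} then gives the rate $N^{-1/2}$ for $\alpha<2$.

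Several limitations should be noted. The risks are worst-case over function classes, and a particular class may admit a faster rate, as in \citep{cq}. The hard instances depend on $nT$, and their behavior policies are unknown and not uniformly bounded away from zero. Our estimators enumerate nets and are not claimed to be computationally efficient. Finally, we do not determine the subpolynomial factors when $T$ diverges or in the cases excluded from the two-sided bounds.

\clearpage
\begin{center}\Large Supplementary Material\end{center}
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proofs}

\subsection{Technical Proof for Section \ref{sec:method}}

\begin{proof}[Proof of Lemma \ref{lem:extract}]
Let $l\ge2$ be the smallest integer with $C_1\kappa^{l-1}\le1/(32nT)$, so that $l\lesssim\log(enT)$. If $T\le64l$, take one transition at a uniformly random time from each trajectory. These $n\gtrsim N_{n,T}$ transitions have exactly the required law.

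Otherwise let $N=\lfloor nT/(32l)\rfloor\ge2n$, and draw $t_1,\dots,t_N$ independently and uniformly from $\{0,\dots,T-1\}$. Call $j$ early if $t_j<l$, and late otherwise. By Markov's inequality, there are more than $n$ early indices with probability at most $1/32$; on that event select arbitrarily. Off that event, give each early index its own trajectory and take the transition at time $t_j$. Give the late indices distinct transitions at the times $2l,3l,\dots$ of the trajectories. At least $n(T/l-2)\ge N$ of these are available.

Condition on the $t_j$. Consider a late transition taken at time $t$. All earlier selected transitions of its trajectory are determined by the history up to $X_{t-l+1}$. Working backward in time, we can therefore replace each late transition by an independent one started from $\GG^*$, at a cost of $C_1\kappa^{l-1}$ in total variation. Replacing $\GG^*$ by the law of $X_{t_j}$ costs at most the same. The total cost is at most $1/16$. Averaging over the $t_j$ gives the required product law.
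\end{proof}

\subsection{Technical Proofs for Section \ref{sec:ineq}}

\begin{lemma}\label{lem:K}
The following hold for $p\ge2$ and $0<\upsilon<1$.
\begin{enumerate}
\item $K_p(\upsilon)$ is the maximum of $\EE(Z-\upsilon)\{\EE\varphi_p(Z)\}^{p-1}$ over all random variables $Z\in[\upsilon,1]$.
\item $K_p(\upsilon)$ is continuous and nonincreasing in each argument.
\item $K_2(\upsilon)=(1-\upsilon)^2/(4\upsilon)$, attained at $(\theta,c)=(1/2,1)$.
\item If $p>2$ and $K_p(\upsilon)\ge1$, every maximizer in \eqref{eq:K} has $0<\theta<1$ and $\upsilon<c<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $s=1/(p-1)$, we have $\varphi_p''(c)=s(1+s-2c)\varphi_p(c)/\{c(1-c)\}^2$. So $\varphi_p$ is first convex and then concave. Its least concave majorant $\tilde\varphi$ on $[\upsilon,1]$ is therefore a chord on some interval $[\upsilon,\bar c]$ and equals $\varphi_p$ on $[\bar c,1]$. Jensen's inequality gives $\EE\varphi_p(Z)\le\tilde\varphi(\EE Z)$. Equality is attained by a law with the same mean that is supported on $\{\upsilon,\bar c\}$ or on one point. This proves (a).

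Continuity, and monotonicity in $\upsilon$, are clear from \eqref{eq:K}. Monotonicity in $p$ is the power mean inequality. For $p=2$, the function $\varphi_2$ is convex, so we may take $c=1$ and maximize $\theta(1-\theta)(1-\upsilon)^2/\upsilon$. This gives (c).

For (d), the objective vanishes if $\theta=0$ or $c=\upsilon$. It equals $(c-\upsilon)(1-c)/c<1$ if $\theta=1$. For $0<\theta<1$, its derivative in $c$ tends to $-\infty$ as $c\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ineq}]
The statements about $\Lambda_p$ follow from Lemma \ref{lem:K}(b,c). Put $U=\gamma\PP$ and $\Gamma=\sum_{k\ge0}U^k$. For bounded $u$ we have $(I-U)\Gamma u=u$, and hence $\|\Gamma u\|_2^2\le\|u\|_2^2/\upsilon$. Also $|Uu|\le\Gamma|u|$. Thus $U$ and $\Gamma=(I-U)^{-1}$ extend to bounded operators on $L^2(\mu)$ that preserve nonnegativity, and $\|\Gamma\|^2\le1/\upsilon$. By monotone convergence, the extension of $U$ is still given by its kernel.

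Fix $0<\upsilon'<\upsilon$ and define, in $L^2(\mu)$,
\[
u=\sum_{k\ge0}(\upsilon'\Gamma^*\Gamma)^k1,\qquad f=\Gamma u,\qquad z=\Gamma^*f .
\]
Then $u=1+\upsilon'z$, $f=u+Uf$, $z=f+U^*z$ and $z\ge f\ge1$. Let $c=\upsilon'z/f$. We have $c\ge\upsilon'$ and $(1-c)f=1+Uf$. Hence $c<1$ and $c/(1-c)=\upsilon'z/(1+Uf)$. For bounded $h$, the Cauchy--Schwarz inequality gives $(Uh)^2\le Uf\cdot U(h^2/f)$. Therefore
\begin{equation}\label{eq:cert}
\int\frac{c}{1-c}(Uh)^2d\mu\le\upsilon'\ip z{U(h^2/f)}=\upsilon'\ip{z-f}{h^2/f}=\int(c-\upsilon')h^2d\mu .
\end{equation}

Now normalize $\|g\|_p=1$ and take $h=g^{p/2}$. By Jensen's inequality, $\gamma\PP g\le\gamma^{1-2/p}(Uh)^{2/p}$. H\"older's inequality and \eqref{eq:cert} give
\begin{align*}
\big(\gamma\ip{g^{p-1}}{\PP g}\big)^p
&\le\gamma^{p-2}\Big\{\int\varphi_p(c)g^pd\mu\Big\}^{p-1}\int\frac c{1-c}(Uh)^2d\mu\\
&\le\gamma^{p-2}\Big\{\int\varphi_p(c)g^pd\mu\Big\}^{p-1}\int(c-\upsilon')g^pd\mu .
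\end{align*}
Apply Lemma \ref{lem:K}(a) to the law of $c$ under the probability measure $g^pd\mu$. The right side is at most $\gamma^{p-2}K_p(\upsilon')$. Finally let $\upsilon'\uparrow\upsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
Since $\Phi$ is odd and $|\PP f|\le\PP|f|$, it suffices to treat $g=|f|$. By Theorem \ref{thm:ineq}, the first term of \eqref{eq:Phi} contributes at least $(1-\Lambda_q)\lambda\|g\|_q^q$. This settles the case $p=q=2$, where $\lambda=1/\epsilon$.

Let $p>2$, and write $g_t=(g-t)_+$ for $t>0$. We have $g\le g_t+t$, with equality where $g_t>0$. Since $\Lambda_p\le1$,
\[
\ip{g_t^{p-1}}{(I-\gamma\PP)g}\ge\ip{g_t^{p-1}}{(I-\gamma\PP)g_t}+(1-\gamma)t\,\mu g_t^{p-1}\ge(1-\gamma)t\,\mu g_t^{p-1}.
\]
At a point where $g\ge2\epsilon$, some $t=2^k\epsilon$ with $k\ge0$ lies in $(g/4,g/2]$. For this $k$,
\[
\lambda2^{-k(p-2)}t\,g_t^{p-1}\ge t^2/\epsilon\ge g^2/(16\epsilon).
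\]
The sum in \eqref{eq:Phi} thus contributes at least $(1-\gamma)(1-2^{2-p})(\|g\|_2^2-4\epsilon^2)/(16\epsilon)$.
\end{proof}

\subsection{Technical Proofs for Section \ref{sec:upper}}

\begin{proof}[Proof of Theorem \ref{thm:value}]
We first bound the imbalance along every sample path. If $|Y|\le B$ and $\eta>0$, then Hoeffding's lemma and $1<r'\le2$ give
\[
\eta^{-1}\log\EE e^{\eta Y}-\EE Y\le\min(\eta B^2/2,\,2B)\le2\eta^{r'-1}B^{r'}.
\]
Apply this to the increments in $j$ of $\eta_k^{-1}\log\sum_{d\in\mathcal B_k}\exp\{\eta_k\sum_{i\le j}\ell_i(d)\}$. Here $B=3\cdot2^{-k}(1+2|w_j|)$, so $B^{r'}\le72\cdot2^{-kr'}(1+|w_j|^{r'})$. Writing $W=\sum_j|w_j|^{r'}$, we obtain
\[
\max_{d\in\mathcal B_k}\sum_j\ell_j(d)\le\sum_j\ell_j(d_{j,k})+2^{-k}H_k^{1/r}\big\{L\lambda+144(L\lambda)^{1-r'}(N+W)\big\}.
\]
For $f\in\Q$, each of $\pm f$ is within $1/N$ in supremum norm of a sum $\sum_kd_k$ with $d_k\in\mathcal B_k$. Because $|w_j|\le2\lambda$, the remainder changes $\sum_j\ell_j$ by at most $5\lambda$. The series $J=\sum_{k\ge1}2^{-k}H_k^{1/r}$ converges since $r>\alpha$. Hence
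\begin{equation}\label{eq:regret}
N\mathcal I\le3\sum_j\ell_j(f_j)+(5+JL)\lambda+144JL^{1-r'}\lambda^{1-r'}(N+W).
\end{equation}

Let $\EE_j$ denote expectation given the first $j-1$ transitions, which determine $f_j$. Since $q=(p-1)r'$, we have $\EE_j|w_j|^{r'}\le4\lambda^{r'}\|f_j\|_q^q$. By Assumption \ref{as:wp} and Lemma \ref{lem:drift},
\begin{align*}
\EE_j\ell_j(f_j)&=\GG^\pi f_j-\ip{\Phi(f_j)}{(I-\gamma\PP)f_j}\\
&\le C_3\|f_j\|_2-c_*\epsilon^{-1}\|f_j\|_2^2+\epsilon-c_*\lambda\|f_j\|_q^q
\le C\epsilon-\frac{c_*}4\lambda^{1-r'}\EE_j|w_j|^{r'}.
\end{align*}
Choose $L$ so that $144JL^{1-r'}\le c_*/2$. Note that $\lambda^{1-r'}=\epsilon^{(p-1)/(r-1)}\le\epsilon$ and $N\epsilon=\lambda$. Taking expectations in \eqref{eq:regret} gives
\[
N\,\EE\,\mathcal I+\frac{c_*}4\lambda^{1-r'}\EE W\le C\lambda .
\]
Both terms on the left are nonnegative. So $\EE\,\mathcal I\lesssim\epsilon$ and $\EE\sum_jw_j^2\le(2\lambda)^{2-r'}\EE W\lesssim\lambda^2$.

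By the Bellman equation, the $w_je_j$ are martingale differences, and $|e_j|\le3$. Hence $\EE|\sum_jw_je_j|\lesssim\lambda$. The last claim follows from \eqref{eq:decomp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Q}]
\emph{Step 1: concentration.} Fix $x\ge1$ and put $\beta_k=xu_k^{-1-\alpha}/N$. For each triple $(f,f',i)$ defining some $w\in\mathcal W_k$, consider the three variables
\[
w(X)(R-\Delta Q^\pi),\qquad w(X)\Delta(f-f'),\qquad |w(X)|.
\]
Each is bounded by $4|w(X)|$ in absolute value. By Bernstein's inequality, its empirical mean is within $u_k\mu|w|/2+Cy/(Nu_k)$ of its expectation, except with probability $2e^{-y}$. The logarithm of the number of triples is $O(u_k^{-\alpha})$. Take $y=Cxu_k^{-\alpha}$ and a union bound. With probability at least $1-e^{-x}$, all these deviations, for all $k$, are at most $u_k\mu|w|/2+C\beta_k$. We work on this event.

In particular, $\mu|w|\le2\PN|w|+C\beta_k$ and $\PN|w|\le2\mu|w|+C\beta_k$. It follows that $D(Q^\pi)\lesssim x/N$. Since $D$ is continuous in the supremum norm, also $D(\hat Q)\lesssim x/N$. Thus $h=\hat Q-Q^\pi$ satisfies
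\[
|\PN(w\Delta h)|\lesssim u_k\mu|w|+\beta_k\qquad(w\in\mathcal W_k).
\]

\emph{Step 2: level sets.} Let $f,f'\in\Q_k$ be nearest to $\hat Q$ and $Q^\pi$, so that $\|f-f'-h\|_\infty\le2u_k$. Let $w$ be built from this pair. Replace $h$ by $f-f'$ in the last display, pass to the expectation using Step 1, and replace $f-f'$ by $h$ again. This gives
\[
\ip w{(I-\gamma\PP)h}\lesssim u_k\mu|w|+\beta_k.
\]
Put $g=|h|/2\le1$. Given $t\ge0$ and $0<u\le1$, choose $u_k\in(u/6,u/3]$ and $iu_k\in[2t+2u_k,2t+3u_k)$. The set $A=\{|f-f'|>iu_k\}$ satisfies $\{g>t+u\}\subset A\subset\{g>t\}$, and the corresponding $w$ equals $\operatorname{sign}(h)\mathbf 1_A$. If $i>2^{k+1}$, then $A$ is empty. In either case,
\begin{equation}\label{eq:level}
\int_{g>t+u}g\,d\mu\le\int_{g>t}(\gamma\PP g+Cu)\,d\mu+\frac{Cx}{Nu^{1+\alpha}}.
\end{equation}

\emph{Step 3: integration.} Let $u(\cdot)$ be nondecreasing on $[0,1]$ with $0<u(t)\le1$ for $t>0$. Let $\Psi(0)=0$ and $0\le\Psi'(t)\le t^{p-2}$. Integrate \eqref{eq:level}, with $u=u(t)$, against $\Psi'(t)dt$ on $(0,1)$. Since $t<g-u(g)$ implies $t+u(t)<g$, the left side is at least $\int\{g\Psi(g)-u(g)g^{p-1}\}d\mu$. Therefore
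\begin{equation}\label{eq:integ}
\ip{\Psi(g)}{(I-\gamma\PP)g}\le C\int u(g)g^{p-1}d\mu+\frac{Cx}N\int_0^1t^{p-2}u(t)^{-1-\alpha}dt .
\end{equation}

For (a), fix $p\in(p_\star,2+\alpha)$ and put $\delta=N^{-1/(2+\alpha)}$. Take $\Psi(t)=t^{p-1}/(p-1)$ and $u(t)=\xi\max(t,\delta)$. Theorem \ref{thm:ineq} and \eqref{eq:integ} give
\[
(1-\Lambda_p)\|g\|_p^p\le C\xi(\|g\|_p^p+\delta^p)+Cx\xi^{-1-\alpha}\delta^p .
\]
For a small constant $\xi$, this yields $\|g\|_2\le\|g\|_p\lesssim x^{1/p}\delta$.

For (b), fix $q>p$ with $(1+\alpha)(1+q-p)<p-1$. Take $\Psi=\Phi/(2q\lambda)$ and $u(t)=\xi t^{1+q-p}$. The last integral in \eqref{eq:integ} is then finite. Lemma \ref{lem:drift} gives
\[
c_*(\epsilon^{-1}\|g\|_2^2+\lambda\|g\|_q^q)-\epsilon\le C\xi\lambda\|g\|_q^q+Cx\xi^{-1-\alpha}\epsilon .
\]
For a small constant $\xi$, this yields $\|g\|_2\lesssim\sqrt x\,\epsilon$. In both cases, integrating the tail bound in $x$ completes the proof.
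\end{proof}

\subsection{Technical Proofs for Section \ref{sec:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Suppose first that $\upsilon>3-2\sqrt2$, so that $p_\star=2$. Take one state, one action, and rewards in $\{-1,1\}$ with mean $\pm(1-\gamma)(nT)^{-1/2}/10$. The usual two-point argument gives the claim.

Now assume $\upsilon\le3-2\sqrt2$. Put $p=p_\star$, so that $\gamma^{p-2}K_p(\upsilon)=1$. In this proof $\epsilon=(nT)^{-1/p}/3$. We choose two small constants, first $\rho_*$ and then $\eta$. Neither depends on $n$ or $T$. A constant that multiplies $\eta$ may depend on $\rho_*$.

\emph{Step 1: ingredients.} Let $(\theta,c_1)$ be a maximizer as in Lemma \ref{lem:K}(c) or (d). Set $c_0=\upsilon$, $m_0=1-\theta$, $m_1=\theta$, and for $\tau\in\{0,1\}$ set
\[
a_\tau=\frac{\varphi_p(c_\tau)}{\gamma\bar\varphi},\qquad\text{where }\bar\varphi=\sum_\tau m_\tau\varphi_p(c_\tau).
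\]
Then $a_0>1$ and $a_0>a_1\ge0$, with $a_1=0$ only if $p=2$. Let $\sum'$ denote a sum over those $\tau$ with $a_\tau>0$. For these, $c_\tau/(1-c_\tau)=\varphi_p(c_\tau)^{1-p}$. Hence
\begin{equation}\label{eq:ident}
\gamma\sum_\tau m_\tau a_\tau=1,\qquad
\gamma^2\sideset{}{'}\sum_\tau m_\tau\frac{c_\tau}{1-c_\tau}a_\tau^p=\gamma^{2-p}\bar\varphi^{1-p}=m_1(c_1-\upsilon).
\end{equation}

Define
\[
g(y)=\{y+y^2-(1+\epsilon)\sqrt{\epsilon y}\}_+,\qquad \bar g(y)=\gamma\sum_\tau m_\tau g(a_\tau y).
\]
Note that $g(y)>0$ exactly when $y>\epsilon$. By \eqref{eq:ident} and Jensen's inequality, $\gamma\sum m_\tau a_\tau^2\ge1/\gamma$ and $\gamma\sum m_\tau\sqrt{a_\tau}\le\sqrt\gamma$. For $\epsilon<y\le1$ it follows that
\[
\bar g(y)-g(y)\ge(1-\sqrt\gamma)(y^2+\sqrt{\epsilon y}),\qquad g(a_\tau y)\le2a_0^2y .
\]
Let $\sigma=g/\bar g$ on $(\epsilon,1]$ and $\sigma=0$ elsewhere. With $\zeta=(1-\sqrt\gamma)/(2a_0^2)$,
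\begin{equation}\label{eq:stop}
1-\sigma(y)\ge\zeta\big(y+\sqrt{\epsilon/y}\big)\qquad(\epsilon<y\le1).
\end{equation}
On $Y=(\epsilon,a_0]$, define
\[
u_\tau(y)=\zeta'\,\frac{g(y)-\gamma\sigma(y)g(a_\tau y)}{1-\sigma(y)},\qquad\zeta'=\frac\zeta{2a_0^2}.
\]
Then $\zeta'g\le1$ on $Y$, and \eqref{eq:stop} gives $|u_\tau|\le1$. The definition of $\sigma$ gives
\begin{equation}\label{eq:cancel}
m_0u_0(y)+m_1u_1(y)=0\qquad(\epsilon<y\le1).
\end{equation}
Finally, put $\psi(y)=\eta\epsilon^py^{-p-1}$ and $\rho(y)=\rho_*\sqrt{\epsilon/y}$, with $\rho_*\le\min(1/2,a_0^{-p})$. Write $\rho_0=\rho$ and $\rho_1=1-\rho$. Since $p\ge2$,
\begin{equation}\label{eq:mass}
\int_Y\psi\rho^{-1}dy\le\int_Y\psi\rho^{-3}dy\le2\rho_*^{-3}\eta .
\end{equation}

\emph{Step 2: the MDPs.} The states are a hub $o$ and triples $(\varsigma,y,z)$, consisting of a sign $\varsigma=\pm1$, a level $y\in Y$ and a label $z\in[0,1)$. The actions are $0$ and $1$, and $\pi$ always takes action $1$.

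An instance is indexed by $\iota=\pm1$ and a map $\xi:[0,1)\to[0,1)$ that preserves Lebesgue measure. A triple has type $\tau=0$ if $\xi(z)<\rho(y)$, and type $\tau=1$ otherwise. Whenever a triple is entered, its label is drawn afresh and uniformly. Its type is then $\tau$ with probability $\rho_\tau(y)$. The dynamics are as follows.
\begin{itemize}
\item At a triple, action $0$ leads to $o$ with reward zero.
\item At a triple of type $\tau$, action $1$ \emph{continues} with probability $\sigma(y)$. The reward is then zero, and the next state has the same sign and level $a_\tau y$, or is $o$ if $a_\tau y\le\epsilon$. Otherwise the action \emph{stops}. The next state is then $o$, and the reward lies in $\{-1,1\}$ with mean $\iota\varsigma u_\tau(y)$.
\item At $o$, under either action, the reward is zero. The chain enters a triple with uniform sign and level density $\psi_o(y)/\mu_o$, and stays at $o$ with the remaining probability. Here
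\[
\mu_o=1-\int_Y\frac{2\psi}\rho dy,\qquad \psi_o(y)=\frac{2\psi(y)}{\rho(y)}-\psi(y)\sideset{}{'}\sum_\tau m_\tau a_\tau^p\sigma(y/a_\tau).
\]
\end{itemize}
We have $0\le\psi_o\le2\psi/\rho$. By \eqref{eq:mass}, $\mu_o\ge1-C\eta\ge2/3$ for small $\eta$, so the chain leaves $o$ with probability at most $1/2$. The behavior policy takes action $1$ at $o$. At a triple, it takes action $1$ with probability $m_\tau\rho(y)/\{2\rho_\tau(y)\}\le1/2$.

Start the chain with mass $\mu_o$ at $o$ and with level density $2\psi/\rho$ on the triples, signs and labels being uniform. The joint density of level $y$, type $\tau$ and action $1$ is then $m_\tau\psi(y)$. The flow from triples into level $y$ is therefore the term subtracted in $\psi_o(y)$. So the total flow into level $y$ is $2\psi(y)/\rho(y)$, and the chain is stationary.

Every state leads to $o$ with probability at least $1/2$. Hence $\|\GG_k^b(\cdot\mid x)-\mu\|_{\rm TV}\le2^{1-k}$ for all $x$, and Assumption \ref{as:data} holds.

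\emph{Step 3: the values.} Let $Q_\iota$ equal $\iota\zeta'\varsigma g(y)$ at triples with action $1$, and zero elsewhere. It satisfies the Bellman equation at triples by the definition of $u_\tau$, and at $o$ by the symmetry of the sign. So Assumption \ref{as:real} holds with $\Q=\{Q_{-1},Q_1\}$.

Put $E=\int_1^{a_0/\epsilon}t^{1-p}dt$. Then $E\gtrsim1$, and $E\gtrsim\log(enT)$ if $p=2$. On the triples, let $\GG$ have positive sign, uniform label and level density $\psi(y)y/(\epsilon\sqrt E)$. This part has mass at most $C\eta$; put the remaining mass at $o$. On the triples, $d\GG^\pi/d\mu$ vanishes for action $0$ and is at most $2y/(m_\tau\epsilon\sqrt E)$ for action $1$. Hence
\[
\|d\GG^\pi/d\mu\|_2^2\le\mu_o^{-1}+C\eta\le C_3^2
\]
for small $\eta$. Since $g(y)\ge y/4$ for $y\ge2\epsilon$,
\begin{equation}\label{eq:gap}
\iota\V(\pi)=\frac{(1-\gamma)\zeta'}{\epsilon\sqrt E}\int_Y\psi(y)\,y\,g(y)\,dy\gtrsim\epsilon\sqrt E .
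\end{equation}
Neither $\Q$ nor $\GG$ depends on $(\iota,\xi)$.

\emph{Step 4: well-posedness.} For $0<c<1$ and real $s,t$, we have $(s-t)^2\ge cs^2-ct^2/(1-c)$. To prove $\Upsilon\ge\upsilon$, it therefore suffices to find a function $c$ with values in $(0,1)$ such that, for all bounded $h$,
\begin{equation}\label{eq:cert2}
\gamma^2\int\frac c{1-c}(\PP h)^2d\mu\le\int(c-\upsilon)h^2d\mu .
\end{equation}
Put $B=2/\{m_0m_1(c_1-\upsilon)\}$. Take $c=1-\gamma$ at $o$, and $c=\upsilon$ at triples with action $0$. At triples with action $1$, take $c=\upsilon+B\rho(y)$ for type $0$ and $c=c_1-\rho(y)$ for type $1$. We require $\upsilon+B\rho_*\le1/2$ and $\rho_*<c_1-\upsilon$.

Consider a triple with action $1$ and a type with $a_\tau>0$. There $c/(1-c)\le\{1+C\rho(y)\}c_\tau/(1-c_\tau)$, with $C$ independent of $\rho_*$. By \eqref{eq:stop}, $\sigma(y)\le1-\zeta\rho(y)/\rho_*$. Also $\rho(a_\tau y)=\rho(y)/\sqrt{a_\tau}$. We can therefore fix $\rho_*$ so small that
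\begin{equation}\label{eq:slack}
\sigma(y)\frac c{1-c}\le\frac{c_\tau}{1-c_\tau}\{1-B\rho(a_\tau y)\}.
\end{equation}

Write $h_o=h(o,1)$. Let $F_\tau(y)$ be the $\mu$-conditional mean of $h^2$ given level $y$, type $\tau$ and action $1$. Put $\mathcal E=\int_Y\psi\rho(F_0+F_1)dy$. We bound the left side of \eqref{eq:cert2} in three parts, using $(\PP h)^2\le\PP(h^2)$ at the triples.

First, moves from triples to $o$ contribute at most $C\eta h_o^2$. This follows from \eqref{eq:mass}, because $1-c\ge1/2$ at triples with action $0$ and $1-c\ge\rho$ at triples with action $1$.

Second, consider moves between triples. Use \eqref{eq:slack}, change variables to the new level, and apply \eqref{eq:ident}. Their contribution is at most
\begin{multline*}
m_1(c_1-\upsilon)\int_Y\psi(1-B\rho)\{\rho F_0+(1-\rho)F_1\}dy\\
\le\mathcal F:=\int_Y\psi\big[\rho F_0+\{m_1(c_1-\upsilon)-2\rho\}F_1\big]dy .
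\end{multline*}

Third, at $o$, the Cauchy--Schwarz inequality and \eqref{eq:mass} give
\[
|\PP h|\le|h_o|+\mu_o^{-1}\int_Y\frac{2\psi}\rho(F_0+F_1)^{1/2}dy\le|h_o|+\sqrt{C\eta\mathcal E}.
\]
So $o$ contributes at most $\gamma(1-\gamma)(1+C\eta)\mu_o(h_o^2+\mathcal E)$.

Since $m_0B\ge2$, the right side of \eqref{eq:cert2} is at least $(1-\gamma-\upsilon)\mu_oh_o^2+\mathcal F+\mathcal E$. Now $\gamma(1-\gamma)\le1/4$, and $\gamma(1-\gamma)<1-\gamma-\upsilon$ because $\upsilon<(1-\gamma)^2$. Hence \eqref{eq:cert2} holds for small $\eta$, and every instance satisfies Assumption \ref{as:wp}.

\emph{Step 5: indistinguishability.} Let $J=20n^2(T+1)^2$. Take $\xi(z)$ to be the fractional part of $Jz+\omega_{\lfloor Jz\rfloor}$, where the $\omega_i$ are independent and uniform on $[0,1)$. Each such map preserves Lebesgue measure. Let $\mathbb M_\iota$ be the law of the data, averaged over $\xi$.

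Draw labels in advance for all $n(T+1)$ time points. With probability at least $19/20$, they fall in distinct intervals $[i/J,(i+1)/J)$. Given such labels, their images under $\xi$ are independent and uniform. So $\mathbb M_\iota$ is within total variation $1/20$ of the law $\mathbb M'_\iota$ under which the type is drawn afresh at every visit, independently of the label.

Under $\mathbb M'_\iota$ the observed process is Markov and stationary, and $\iota$ affects only the reward at a stop. At a triple, the outcome $(A_t,R_t,S_{t+1})=(1,\pm1,o)$ has probability
\[
\frac{\rho(y)\{1-\sigma(y)\}}4\Big\{1\pm\iota\varsigma\sum_\tau m_\tau u_\tau(y)\Big\}.
\]
By \eqref{eq:cancel}, this does not depend on $\iota$ when $y\le1$. The two observed processes can thus be coupled until action $1$ is taken at a level above one. That happens with probability at most $nT\int_1^\infty\psi\,dy\le nT\epsilon^p\le1/9$.

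Hence $\|\mathbb M_1-\mathbb M_{-1}\|_{\rm TV}\le1/9+1/10<1/4$. Every test of $\iota$ therefore errs with probability at least $3/8$ on some instance. Together with \eqref{eq:gap}, this gives $\RV(n,T)\gtrsim\epsilon\sqrt E$, which proves both bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b,c)]
Take one action and states $(\varsigma,k)\in\{-1,1\}\times\{1,\dots,m\}$, with $m\ge2$. States are drawn independently over time, with probabilities proportional to numbers $z_k>0$. Then $\Upsilon=(1-\gamma)^2$. Rewards lie in $\{-1,1\}$ and have mean $\epsilon\varsigma\iota_k$, where $\iota_k=\pm1$ and $\epsilon=m^{-1/\alpha}$. By symmetry, $Q^\pi(\varsigma,k)=\epsilon\varsigma\iota_k$. These $2^m$ functions, together with zero, form a class that satisfies Assumption \ref{as:real}.

Fix $\eta\in(0,1)$ with $(1+\eta)^2\le C_3$. Let $z_k\in[1,1+\eta]$ and $\GG(\varsigma,k)=(1+\eta\varsigma)/(2m)$. Then all assumptions hold, and $\V(\pi)=(1-\gamma)\eta\epsilon\,m^{-1}\sum_k\iota_k$.

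For (c), take $z_k=1$ and $m=\lceil C(nT)^{\alpha/(2+\alpha)}\rceil$ with $C$ large. Any two instances have Kullback--Leibler divergence $O(nT\epsilon^2)$, which is a small multiple of $m$. The Varshamov--Gilbert bound provides $2^{m/8}$ sign vectors at mutual Hamming distance at least $m/8$. Fano's inequality then gives $\RQ\gtrsim\epsilon\gtrsim(nT)^{-1/(2+\alpha)}$; see \citep[Chapter 2]{tsybakov}. Moreover $|\GG^\pi(\hat Q-Q^\pi)|\le C_3\|\hat Q-Q^\pi\|_2$, so $\RQ\gtrsim\RV$. Part (a) now completes (c).

For (b), we match moments, as in \citep{wy}. Solving a Vandermonde system on $M+1$ points of $[1,1+\eta]$ gives a signed measure with positive total mass and vanishing moments of orders $1,\dots,M$. After normalization, it defines a random pair $(z,\iota)$ with $\EE\iota>0$ and $\EE(\iota z^l)=0$ for $1\le l\le M$. Under two priors, let the $(z_k,\iota_k)$ be independent copies of $(z,\iota)$ and of $(z,-\iota)$, respectively.

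Give the statistician a Poisson number of observations from cell $k$, with mean $sz_k$, where $s=100nT/m$. With probability at least $0.98$, there are enough observations to simulate the original data. If $4s\le1$, expanding the exponential shows that the two laws for one cell differ in total variation by at most
\[
\sum_{j\ge1}\Big|\EE\Big\{\iota e^{-sz}\frac{(sz)^j}{j!}\Big\}\Big|\le\sum_{l>M}\frac{(4s)^l}{l!}\le(4s)^{M+1}.
\]
Take $m=\lceil C(nT)^{1+1/M}\rceil$ with $C$ large. The total variation over all cells is then at most $0.1$. By Chebyshev's inequality, $\pm m^{-1}\sum_k\iota_k\ge\EE\iota/2$ with probability at least $0.98$ under the respective priors. An estimator with error below $(1-\gamma)\eta\epsilon\,\EE\iota/2$ with probability $3/4$ would give a test whose two error probabilities sum to at most $0.58$. This is impossible, so $\RV\gtrsim\epsilon$.
\end{proof}

\subsection{Technical Proofs for Section \ref{sec:minimax}}

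\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bounds follow from Theorem \ref{thm:lower}, with $M$ arbitrarily large. For the upper bounds, combine Lemma \ref{lem:extract} and Markov's inequality with Theorems \ref{thm:value} and \ref{thm:Q}. For the two-sided bounds, use Theorem \ref{thm:Q}(a) or take $p=p_\star$. In the remaining cases, take $p$ arbitrarily close to $\max(p_\star,\alpha)$ or $\max(p_\star,2+\alpha)$ from above.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The condition in (a) is equivalent to $\upsilon>3-2\sqrt2$. So (a) follows from Theorem \ref{thm:main} and, at the threshold itself, from Theorem \ref{thm:lower}(a). The condition in (b) is equivalent to $p_\star\le2+\alpha$.

For (c), note that $\upsilon<(1-\gamma)^2\to0$, so eventually $\gamma^{2-p_\star}=K_{p_\star}(\upsilon)$. Take $c=1/2$ and $\theta=1/\log(1/\upsilon)$ in \eqref{eq:K}, and use the inequality between arithmetic and geometric means. Together with Lemma \ref{lem:K}(b,c), this gives
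\[
\frac{(1/2-\upsilon)(1-\upsilon)}{e\,\upsilon\log(1/\upsilon)}\le K_{p_\star}(\upsilon)\le\frac1{4\upsilon}.
\]
Hence $(p_\star-2)\log(1/\gamma)\sim\log(1/\upsilon)$.
\end{proof}

\end{document}
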